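# Optimal partially replicated block designs for multiple environment trials

Claude

*Autonomous unpublished manuscript*

*Abstract*: We study trials in which $v$ treatments are each replicated once or twice in every one of $m$ environments, with $b\ge4$ blocks of equal size per environment. The treatment by environment interactions are independent random effects with a common variance. Block effects are fixed, or random with variance at least $12/v$ times the error variance. For designs that duplicate every treatment in the same number of environments, we obtain a lower bound on every convex nonincreasing eigenvalue criterion, and find when it is attained. Two infinite families attain it. One is optimal whatever the interaction variance. The other is smaller and is optimal when there is no interaction. Under explicit size conditions, the bound on the $A$-criterion also holds for arbitrary patterns of duplication. We show too that a restriction of order $1/v$ on the block variance is needed for the general bound.

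## 1. Introduction

In early generation variety testing, the same $v$ treatments are often grown in several environments, with enough seed to duplicate only $u$ of them in any one environment. The experimenter must choose which treatments to duplicate where, and how to form the blocks. We ask how precise such a trial can be, and which designs reach that precision.

For a single environment and fixed effects, Bailey and Mukerjee (2026), hereafter BM, gave lower bounds on the $A$- and $MV$-criteria and many designs that come close to them. Unlike Haines (2021), they let the number of duplicated treatments vary between blocks. In their Section 10 they suggested using one of their designs in every environment, relabeled so that all treatments are duplicated equally often. They left the study of this proposal open, pointing to environment effects, interaction and random effects as obstacles. They also asked for a link with the random genotype effects of Cullis et al. (2006).

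Partially replicated designs for several environments are usually found by computer search; see Williams et al. (2011, 2014), Cullis et al. (2026) and the review by Piepho (2026). Moehring et al. (2014) compared such designs numerically with their competitors. We know of no exact optimality result for them. The closest theory concerns resolvable designs, which may be viewed as trials with neither duplicates nor interaction. There Patterson and Williams (1976) gave an efficiency bound, and Bailey et al. (1995) proved that affine resolvable designs are Schur-optimal. Our majorization step follows their idea. The new difficulty is that duplicates and interaction together make even the trace of the information matrix a nonlinear function of the design. Bounding this trace is equivalent to a single environment problem with random genotype effects, so the two questions of BM are connected.

Section 2 introduces the model and a condition on the block variance that is assumed in Sections 3–7. Section 3 bounds the trace for one environment, and Section 4 deduces the main bound for equally duplicated treatments. Sections 5 and 6 construct designs that attain it, and show that the choice of relabeling matters. Section 7 treats unequal duplication, under size conditions, and the $MV$-criterion. Section 8 shows that the condition on the block variance has the right order. Section 9 concludes, and one proof is deferred to the appendix.

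## 2. Setup, notation and a proposition

There are $m\ge2$ environments, each with $b\ge4$ blocks of size $k$. In environment $e$, a set $U_e$ of $u\ge1$ treatments is replicated twice and the other $w=v-u\ge1$ treatments are replicated once, so $bk=2u+w$. Put
$$r=2u/b,\qquad s=w/b,\qquad \lambda=r/(b-1),\qquad c=mu/v .$$
These need not be integers. The *subdesign* in an environment consists of its duplicated treatments. It need not be binary or connected, or have a constant block size. It is a *linked block design* if it is binary and any two blocks share exactly $\lambda$ treatments.

A yield is the sum of a fixed treatment effect, a fixed environment effect, a block effect, a treatment by environment interaction and an error. Errors have variance $\sigma^2$ and interactions have variance $\gamma\sigma^2$, where $\gamma\ge0$. Block effects are either random with variance $\sigma^2/\mu$, or fixed, in which case we put $\mu=0$. All random terms are independent with mean zero. Except in Section 8, we assume
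$$\gamma=0\quad\text{or}\quad\mu\le v/12. \tag{1}$$
Fixed block effects always satisfy (1).

Let $\sigma^{-2}C$ be the generalized least squares information matrix for treatments. Let $\mathcal D$ be the class of designs with $\operatorname{rank}C=v-1$. When $c$ is an integer, let $\mathcal D_{\rm eq}$ be the subclass in which every treatment is duplicated in $c$ environments.

Put $a_n=1/(1+n\gamma)$ for $n=1,2$, and $\rho_-=ma_1$, $\rho_+=2ma_2$. Our bounds involve the constants
$$\beta_0=a_1s+a_2r,\qquad \beta_1=\beta_0+\gamma a_2\lambda b+\mu,\qquad \omega=a_1^2s+a_2^2(r-\lambda),$$
$$\rho=\frac{mb\beta_0}{v}=(m-c)a_1+2ca_2,\qquad x=\frac{\omega}{\beta_1},\qquad y=\frac{(\rho-\rho_-)(\rho_+-\rho)}{(m-1)\rho}.$$
We have $\omega\le a_1\beta_0$ and $\rho_-<\rho<\rho_+\le2\rho_-$. Since $(1-z)(2z-1)\le1/8$ for $z=\rho_-/\rho$, it follows that
$$0<x\le\rho/2,\qquad 0<(m-1)y\le\rho/8. \tag{2}$$

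Write $1_n$ for a vector of ones, $J_n=1_n1_n^T$ and $\Pi_n=I_n-J_n/n$. Norms are Euclidean, and nnd means nonnegative definite.

Consider one environment. Let $n_i$ be the replication of treatment $i$, let $s_j$ be the number of singly replicated treatments in block $j$, and let $S=\operatorname{diag}(s_j)$. Let $N_0$ and $N$ be the treatment by block incidence matrices of the full design and the subdesign. Define
$$L=2(kI_b-S)-N^TN,\qquad R=\operatorname{diag}(n_ia_{n_i}),\qquad t=R1_v,\qquad X=\operatorname{diag}(a_{n_i})N_0,$$
$$B=a_1S+a_2(kI_b-S)+\gamma a_2L+\mu\Pi_b,\qquad Z=X\{B^{-1}-J_b/(b\beta_0)\}X^T .$$
Here $L$ is twice the matrix $\tilde C$ of BM. It is nnd with $L1_b=0$, and $L=\lambda b\Pi_b$ exactly when the subdesign is a linked block design.

Attach a subscript $e$ to indicate the environment, and put
$$R_*=\sum_eR_e=\operatorname{diag}(\rho_1,\dots,\rho_v),\qquad \bar t=\frac1m\sum_et_e,\qquad Y=\frac1{b\beta_0}\sum_e(t_e-\bar t)(t_e-\bar t)^T .$$
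The $\rho_i$ lie in $[\rho_-,\rho_+]$ and have mean $\rho$. They all equal $\rho$ precisely when the treatments are duplicated equally often.

**Proposition 1.** *We have*
$$C=R_*-\frac{R_*J_vR_*}{v\rho}-Y-\sum_eZ_e. \tag{3}$$
*The matrices $Y$ and $Z_e$ are nnd, annihilate $1_v$, and have ranks at most $m-1$ and $b-1$, respectively. Moreover,*
$$Y_{ii}=(\rho_i-\rho_-)(\rho_+-\rho_i)/(v\rho). \tag{4}$$

*Proof.* Eliminate the other effects from the mixed model equations (Henderson, 1975). An environment then contributes to $\tau^TC\tau$ the amount
$$\min_{g,\beta}\Big\{\sum_{\rm plots}(\tau_i-g_i-\beta_j)^2+\gamma^{-1}\|g\|^2+\mu\beta^T\Pi_b\beta\Big\}, \tag{5}$$
where $i$ and $j$ are the treatment and block of the plot, and $g=0$ if $\gamma=0$.

After minimization over $g$, a singly replicated treatment contributes $a_1(\tau_i-\beta_j)^2$. A treatment in blocks $j$ and $l$, possibly equal, contributes
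$$a_2\{(\tau_i-\beta_j)^2+(\tau_i-\beta_l)^2\}+\gamma a_2(\beta_j-\beta_l)^2 .$$
The total is $\tau^TR\tau-2\tau^TX\beta+\beta^TB\beta$. Hence $C=\sum_e(R_e-X_eB_e^{-1}X_e^T)$.

Now $X1_b=t$, $X^T1_v=B1_b$ and $1_v^Tt=1_b^TB1_b=b\beta_0$. Also $B^{-1}-J_b/(b\beta_0)$ is nnd, with null space spanned by $B1_b$. These facts give (3) and the stated properties of $Y$ and $Z_e$. Finally, (4) holds because the $i$th entries of $t_1,\dots,t_m$ lie in $\{a_1,2a_2\}$ and sum to $\rho_i$. □

## 3. A trace bound for one environment

**Theorem 1.** *Under (1), every design for one environment satisfies $\operatorname{tr}Z\ge(b-1)x$. For $\gamma>0$, equality holds if and only if the subdesign is a linked block design. For $\gamma=0$, it holds if and only if the design is binary.*

*Proof.* Write $a=a_1$, so that $\gamma a=1-a$ and $a_1/a_2=2-a$. Let $\eta$ have entries $\eta_j=s-s_j$, which sum to zero. Put
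$$H=\operatorname{diag}(\eta_j),\quad \dot L=L-\lambda b\Pi_b,\quad \bar B=\beta_0J_b/b+\beta_1\Pi_b,\quad \kappa=(2-a)^2-2 .$$
Then, for a scalar $\omega_0$,
$$B-\bar B=\gamma a_2(\dot L-aH),\qquad X^TX=\omega\Pi_b+\omega_0J_b-a_2^2(\dot L+\kappa H). \tag{6}$$

Let $E=\bar B^{-1}(B-\bar B)\bar B^{-1}$. The matrix
$$B^{-1}-\bar B^{-1}+E=\bar B^{-1}(B-\bar B)B^{-1}(B-\bar B)\bar B^{-1}$$
is nnd. Let $\phi_i^T$ be the $i$th row of $X$, and define
$$\varepsilon_i=-\phi_i^TE\phi_i,\qquad \zeta_n=na_n^2(1-n/b)/\beta_1 .$$
It follows that
$$Z_{ii}\ge\phi_i^T\Pi_b\phi_i/\beta_1+\varepsilon_i\ge\zeta_{n_i}+\varepsilon_i,\qquad \sum_i\zeta_{n_i}=(b-1)x. \tag{7}$$
The second inequality is strict exactly when treatment $i$ occurs twice in one block. If $\gamma=0$, then $B=\bar B$, and the theorem follows.

Now let $\gamma>0$. We show that $\sum_i\varepsilon_i\ge0$. Put
$$V=\dot L-a\Pi_bH\Pi_b,\qquad \nu=\frac{2a\beta_1}{b\beta_0},\qquad \chi=\frac{\gamma a_2^3}{\beta_1^2}.$$
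By (6),
$$E=(\chi/a_2^2)\{V-(\nu/2)(\eta1_b^T+1_b\eta^T)\}. \tag{8}$$
Suppose $\ell_j$ treatments occur twice in block $j$, and let $\ell=\sum_j\ell_j$. Then $\dot L_{jj}=\eta_j-2\ell_j$ and $\operatorname{tr}V=-2\ell$. Also $\operatorname{tr}(V\dot L)=\|V\|^2+a\operatorname{tr}(VH)$ and $\kappa+a=(1-a)(2-a)$. Since $\sum_i\varepsilon_i=-\operatorname{tr}(EX^TX)$, equations (6) and (8) give
$$\chi^{-1}\sum_i\varepsilon_i=\frac{2\ell\omega}{a_2^2}+\|V\|^2+(1-a)(2-a)\operatorname{tr}(VH)-\kappa\nu\|\eta\|^2 .$$
As $\eta_j\le s$,
$$\operatorname{tr}(VH)=\{1-a(1-2/b)\}\|\eta\|^2-2\sum_j\ell_j\eta_j\ge(1-a)\|\eta\|^2-2s\ell .$$
The terms in $\ell$ have a nonnegative sum, because $\omega/a_2^2\ge(2-a)^2s$. Using $\kappa=2(1-a)^2-a^2$, we obtain
$$\chi^{-1}\sum_i\varepsilon_i\ge\|V\|^2+\psi(\nu)\|\eta\|^2,\qquad \psi(\nu)=(1-a)^2(2-a-2\nu)+a^2\nu. \tag{9}$$

Next, $\beta_0\ge a_2k$, $b\beta_0\ge av$ and $k\ge r\ge3\lambda$. Therefore, by (1),
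$$0<\nu\le\frac{2a}{b}+\frac{2(1-a)\lambda}{k}+\frac{2\mu}{v}\le\frac56. \tag{10}$$
The function $\psi$ is affine and $\psi(0)>0$. Moreover,
$$\psi(5/6)=(1-a)^2(1/3-a)+5a^2/6>0 .$$
This is clear for $a\le1/3$. For $a>1/3$, use $(1-a)(a-1/3)\le1/9<a^2$ and $1-a<2/3$.

Thus $\psi(\nu)>0$, and (7) and (9) prove the bound. Equality forces $\eta=0$ and $V=0$, so that $L=\lambda b\Pi_b$. Conversely, a linked block subdesign is binary and has $B=\bar B$, which gives equality. □

**Corollary 1.** *Consider a single trial without interaction, with $\lambda$ an integer and $\mu\le v/12$. If the treatment effects are independent and random with variance $\gamma\sigma^2>0$, then the average prediction error variance of their differences is minimized exactly by the designs with a linked block subdesign. These designs are also $A$-optimal for fixed treatment effects.*

*Proof.* Let $\sigma^{-2}C_0$ be the information matrix of this trial for fixed treatment effects. Minimizing over $\beta$ first in (5) shows that $R-XB^{-1}X^T=C_0(I_v+\gamma C_0)^{-1}$. So the prediction error covariance matrix is
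$$\sigma^2(C_0+\gamma^{-1}I_v)^{-1}=\sigma^2\{\gamma I_v-\gamma^2(R-XB^{-1}X^T)\}.$$
The sum of the pairwise variances is therefore a design-independent constant plus $v\sigma^2\gamma^2\operatorname{tr}Z$. Apply Theorem 1, and let $\gamma\to\infty$ for the last claim. □

In particular, for $b\ge4$ the designs in Example 1 of BM, whose $A$-efficiencies were reported there to be at least 0.97, are exactly $A$-optimal.

## 4. Lower bound for several environments

Let $f$ be convex and nonincreasing on $(0,\infty)$, and let $\Phi_f$ be the sum of $f(\theta)$ over the $v-1$ positive eigenvalues $\theta$ of $C$. The choices $1/\theta$ and $-\log\theta$ give the $A$- and $D$-criteria. The choice $1/(\theta+\sigma^2/\sigma_\tau^2)$ gives the prediction error criterion for independent random treatment effects of variance $\sigma_\tau^2$. A design that minimizes every $\Phi_f$ is called *Schur-optimal*. Such a design is also $E$-optimal.

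We use a standard majorization fact.

**Lemma 1.** *Let $F=\sum_eF_e$, where $F_e$ is nnd of rank at most $q_e$, and put $z_e=\operatorname{tr}F_e/q_e$. Let $h$ be convex on an interval containing zero and the eigenvalues of $F$, with $h(0)=0$. Then $\operatorname{tr}h(F)\ge\sum_eq_eh(z_e)$. Equality holds if $F_e^2=z_eF_e$ and $F_eF_{e'}=0$ for all $e\ne e'$. For strictly convex $h$, it holds only then.*

*Proof.* Write $F_e=G_eG_e^T$, where $G_e$ has $q_e$ columns, and juxtapose the $G_e$ to form $G$. Jensen's inequality, used twice, gives
$$\operatorname{tr}h(F)=\operatorname{tr}h(G^TG)\ge\sum_jh\{(G^TG)_{jj}\}\ge\sum_eq_eh(z_e).$$
Both steps are equalities if $G^TG$ is block diagonal with blocks $z_eI_{q_e}$, and for strictly convex $h$ only then. This is the stated condition. □

Call a design with equally duplicated treatments *orthogonally linked* at $\gamma$ if:

(i) every subdesign is a linked block design;

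(ii) $|U_e\cap U_{e'}|$ is the same for all $e\ne e'$;

(iii) $X_e^TX_{e'}$ is a multiple of $J_b$ for all $e\ne e'$.

For $\gamma=0$, condition (iii) says that, given two environments, every block of one meets every block of the other in the same number of treatments.

**Theorem 2.** *Under (1), every design in $\mathcal D_{\rm eq}$ satisfies*
$$\Phi_f\ge(v-mb)f(\rho)+(m-1)f(\rho-y)+m(b-1)f(\rho-x). \tag{11}$$
*Designs that are orthogonally linked at $\gamma$ attain this bound for every $f$, and so are Schur-optimal in $\mathcal D_{\rm eq}$. If $f$ is strictly convex, no other design attains it.*

*Proof.* By Proposition 1, $C=\rho\Pi_v-F$, where $F=Y+\sum_eZ_e$, and $\operatorname{tr}Y=(m-1)y$. The function $h(z)=f(\rho-z)-f(\rho)$ is convex and nondecreasing on $[0,\rho)$, and
$$\Phi_f=(v-1)f(\rho)+\operatorname{tr}h(F).$$
Lemma 1 and Theorem 1 give (11). Equality holds if, and for strictly convex $f$ only if,
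$$\operatorname{tr}Z_e=(b-1)x,\quad Z_e^2=xZ_e,\quad Z_eZ_{e'}=0\ (e\ne e'),\quad Z_eY=0,\quad Y^2=yY. \tag{12}$$
By (2), any design with equal duplication that satisfies (12) has $\operatorname{rank}C=v-1$. It remains to show that (12) is equivalent to (i)–(iii).

By Theorem 1, (i) implies the first condition in (12). That condition in turn implies that the design is binary and $B_e=\bar B$. Then $Z_e=X_e\Pi_bX_e^T/\beta_1$ and $\Pi_bX_e^T1_v=0$.

The column space of $Y$ is spanned by the vectors $X_{e'}1_b-(\rho/m)1_v$. So the three middle conditions in (12) become
$$\Pi_bX_e^TX_e\Pi_b=\omega\Pi_b,\qquad \Pi_bX_e^TX_{e'}\Pi_b=0\ (e\ne e'),\qquad \Pi_bX_e^TX_{e'}1_b=0\ (\text{all }e,e').$$
Together they say that (iii) holds and that each $X_e^TX_e$ is a linear combination of $I_b$ and $J_b$. For a binary design, the latter is (i).

Finally, the Gram matrix of the vectors $t_e-\bar t$ has zero row sums and entries $(2a_2-a_1)^2(|U_e\cap U_{e'}|-u^2/v)$. The condition $Y^2=yY$ says that this matrix is a multiple of $\Pi_m$, which is (ii). □

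For the $A$-criterion, (11) reads
$$\operatorname{tr}C^+\ge A_{\rm bound}=\frac{v-mb}{\rho}+\frac{m-1}{\rho-y}+\frac{m(b-1)}{\rho-x}, \tag{13}$$
where $C^+$ is the Moore–Penrose inverse. The average variance of a treatment difference is $2\sigma^2\operatorname{tr}C^+/(v-1)$.

By (i), an orthogonally linked design uses relabeled copies of one design, as BM proposed. Conditions (ii) and (iii) specify what the relabeling must achieve.

## 5. Use of orthogonal arrays

**Theorem 3.** (a) *For any integers $b\ge4$ and $1\le c<m$, there are infinitely many $u$ for which some design is orthogonally linked at every $\gamma\ge0$.*

(b) *Let $c=1$, let $b\ge5$ be an odd prime power, and let $2\le m\le b+1$. Then such a design exists if and only if $u$ is a multiple of $b^2(b-1)/2$.*

*Proof.* (a) Take an orthogonal array of strength two with $n$ rows, $m$ columns and symbols in $\mathbb Z_b$. Let $\mathcal P$ be a family of $c$-subsets of the environments that covers all environments equally often and all pairs equally often. The family of all $c$-subsets will do. Let $\mathcal S=\{1,\dots,(b-1)/2\}$ for odd $b$, and $\mathcal S=\{1,\dots,b-1\}$ for even $b$.

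The treatments are the triples $(o,h,P)$, where $o$ is a row of the array, $h\in\mathcal S$ and $P\in\mathcal P$. In environment $e$, put this treatment in block $o_e$. If $e\in P$, put it also in block $o_e+h$.

For fixed $(h,P)$, the pair $(o_e,o_{e'})$ takes every value in $\mathbb Z_b^2$ equally often. Hence all blocks have the same size, and (iii) holds for every $\gamma$. The pairs $\{j,j+h\}$, with $j\in\mathbb Z_b$ and $h\in\mathcal S$, cover all pairs of blocks equally often, which gives (i). The choice of $\mathcal P$ gives equal duplication and (ii). Arrays exist for infinitely many $n$, for example as copies of the full factorial.

(b) An array with $b^2$ rows and $b+1$ columns exists for every prime power $b$ (Hedayat et al., 1999). Repeat it, and let $\mathcal P$ consist of the singletons. This gives $u=n(b-1)/2$ for any multiple $n$ of $b^2$.

Conversely, when $c=1$ we have $X_e^TX_{e'}=a_1^2K_1+a_1a_2K_2$. Here $K_1$ and $K_2$ are integer matrices that do not depend on $\gamma$, and the entries of $K_2$ sum to $4u$. Since $a_1/a_2$ varies with $\gamma$, condition (iii) forces $K_2$ to be a multiple of $J_b$. Thus $b^2$ divides $4u=2\lambda b(b-1)$, where $\lambda$ is an integer by (i). As $b$ is odd, it divides $\lambda$. □

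**Example 1.** With $b=5$, $m=6$ and $c=1$, we get a design for 300 treatments in blocks of size 70, with 50 duplicates per environment. It is Schur-optimal in $\mathcal D_{\rm eq}$ for every interaction variance, whether blocks are fixed or random with variance at least $\sigma^2/25$. □

## 6. Use of finite fields

Without interaction, the smallest linked block subdesigns can be used. The construction applies the classical method of differences.

**Theorem 4.** *For every odd prime power $b\ge5$, there is a design that is orthogonally linked at $\gamma=0$, with*
$$m=b-2,\qquad c=\lambda=1,\qquad u=b(b-1)/2,\qquad k=(b-1)^2/2 .$$

*Proof.* Label the environments by $\mathbb Z_m$, and the blocks in each by the field $\mathbb F_b$. Let $\mathcal S$ contain one element from each pair $\pm h$ of nonzero field elements. Choose a map $z$ from $\mathbb Z_m\setminus\{0\}$ to $\mathbb F_b\setminus\{1,-1\}$ such that $z(g)=z(g')$ if and only if $g'=\pm g$. This is possible because $(m-1)/2\le b-2$.

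The treatments are the triples $(g,h,j)\in\mathbb Z_m\times\mathcal S\times\mathbb F_b$. Put $(g,h,j)$ in blocks $j+h$ and $j-h$ of environment $g$, and in block $j+hz(e-g)$ of each other environment $e$. Every block has size $(m+1)|\mathcal S|=k$. Every pair of field elements equals $\{j+h,j-h\}$ for exactly one $(h,j)$, so (i) holds. The sets $U_e$ are disjoint, so (ii) holds.

Fix $e\ne e'$. The number of treatments common to block $p$ of $e$ and block $p'$ of $e'$ is the number of ways to write $p'-p=h\alpha$, with $h\in\mathcal S$ and $\alpha$ a term of the list
$$z(e'-e)\pm1,\qquad -z(e-e')\pm1,\qquad z(e'-g)-z(e-g)\quad(g\ne e,e').$$
The first four terms are nonzero and form two opposite pairs. The reflection $g\mapsto e+e'-g$ changes the sign of each remaining term. Such a term vanishes only at the fixed point of the reflection, which is unique because $m$ is odd.

So the list consists of one zero and $(b-1)/2$ opposite nonzero pairs. On multiplication by $\mathcal S$, each pair covers every nonzero element once, and the zero covers zero $(b-1)/2$ times. Every intersection therefore has size $(b-1)/2$, which proves (iii). □

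**Example 2.** BM illustrate their proposal with five environments and $(u,b,k)=(20,6,20)$. Theorem 4 gives a design for five environments at the nearby values $(21,7,18)$, with $v=105$. It is displayed in Table 1.

Table 1. *Blocks containing three initial treatments. All 105 treatments arise by shifting the columns cyclically and adding a constant modulo 7.*

| Environment 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| 1, 6 | 0 | 2 | 2 | 0 |
| 2, 5 | 0 | 4 | 4 | 0 |
| 3, 4 | 0 | 6 | 6 | 0 |

For $\gamma=\mu=0$, the positive eigenvalues of $C$ are $6$, $35/6$ and $91/18$, with multiplicities 70, 4 and 30.

The design loses little under interaction. For $\gamma=1$ and $\mu=0$, each $X_e^TX_{e'}$ with $e\ne e'$ is $I_7/6$ plus a multiple of $J_7$. The value $\rho-x=144/62$ then splits into $140/62$ and $145/62$, with multiplicities 6 and 24. By (13), the $A$-efficiency in $\mathcal D_{\rm eq}$ still exceeds 0.9999. □

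**Example 3** (a poor relabeling). Let $\gamma=\mu=0$, and take $z\equiv1$ in the construction of Theorem 4. Each environment still has an $A$-optimal design, and each treatment is still duplicated once. But two distinct blocks of the trial now share $m(b-1)/2$ treatments if they have the same label, and one treatment otherwise.

Passing to the dual design shows that the positive eigenvalues of $C$ other than $m+1$ are $mb/k$ and $v/k$, with multiplicities $b-1$ and $b(m-1)$. The optimal design has smallest positive eigenvalue $m+1/k$. So the $E$-efficiency is $mb/(mk+1)$, which tends to zero as $b$ grows. For $b=7$ it is $5/13$, and the $A$-efficiency is 0.935. □

## 7. Unequal duplication and *MV*-efficiency

The next result, proved in the appendix, removes the assumption of equal duplication for the $A$-criterion. It does not require $c$ to be an integer.

**Theorem 5.** *Assume (1), and suppose that either* (a) *$\gamma=0$ and $v\ge7$, or* (b) *$b\ge5$ and $w\ge u\ge10b$. Then (13) holds throughout $\mathcal D$. Equality holds exactly for the designs that are orthogonally linked at $\gamma$.*

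Condition (a) covers all designs in Theorem 4. Condition (b) covers the designs constructed in Theorem 3 whenever $b\ge5$ and $c\le m/2$, because they have $u\ge b^2(b-1)/2$.

The $MV$-criterion is the largest variance of an estimated treatment difference.

**Corollary 2.** *Under (1), a design that is orthogonally linked at $\gamma$ has $MV$-efficiency greater than $v/(v+3)$ in $\mathcal D_{\rm eq}$. Under the conditions of Theorem 5, the same holds in $\mathcal D$.*

*Proof.* By (12),
$$\rho C^+=\Pi_v+\frac{Y}{\rho-y}+\frac{\sum_eZ_e}{\rho-x}.$$
By (4) and equality in (7), the diagonal entries of $C^+$ are all equal, and hence equal $A_{\rm bound}/v$.

By (2) and (4), $|Y_{ii'}|\le\rho/(8v)$. Since $X_e$ has nonnegative entries and $\beta_1\ge\beta_0$,
$$\sum_e(Z_e)_{ii'}\ge-\sum_e\frac{(t_e)_i(t_e)_{i'}}{b\beta_0}=-\frac\rho v-Y_{ii'}\ge-\frac{9\rho}{8v}.$$
Hence $\rho vC^+_{ii'}\ge-(1+1/7+9/4)>-4$. Every pairwise variance is therefore below $2\sigma^2(A_{\rm bound}+4/\rho)/v$.

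By (13), every competitor has a pairwise variance of at least $2\sigma^2A_{\rm bound}/(v-1)$. The result follows from $A_{\rm bound}\ge(v-1)/\rho$. □

## 8. Very small block variance

The threshold $v/12$ in (1) cannot be raised to $3v$.

**Proposition 2.** *Let $\lambda$ be a positive integer and $\mu\ge3v$. For all sufficiently large $\gamma$, some design has $\operatorname{tr}Z<(b-1)x$. If $c$ is an integer, then (11) also fails for $f(\theta)=-\theta$.*

*Proof.* Consider one trial with fixed treatment effects and no interaction, and put $R_0=\operatorname{diag}(n_i)$. A generalized inverse of $C_0$ is
$$R_0^{-1}+R_0^{-1}N_0(L/2+\mu\Pi_b)^+N_0^TR_0^{-1}.$$
Put $\beta=\lambda b/2+\mu$ and $\omega_*=v/b-\lambda b/4$. In the notation of Section 3,
$$v\operatorname{tr}C_0^+=(v-1)(w+u/2)+\operatorname{tr}\Big[(\beta\Pi_b+\tfrac12\dot L)^+\big(v\omega_*I_b-\tfrac v2H-\tfrac v4\dot L-\tfrac14\eta\eta^T\big)\Big].$$

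Start with a linked block subdesign and choose a treatment common to blocks 1 and 3. Exchange its plot in block 1 with that of a singly replicated treatment in block 2. Then $\eta=(-1,1,0,\dots,0)^T$. The matrix $\dot L$ has rank two, nonzero eigenvalues $\pm\sqrt3$, and $\eta$ in its column space. Also
$$\operatorname{tr}(\dot LH)=2,\qquad \operatorname{tr}(\dot L^2H)=\eta^T\dot L\eta=0,$$
$$(\beta\Pi_b+\tfrac12\dot L)^+=\frac{\Pi_b}{\beta}+\frac{\dot L^2/(4\beta)-\dot L/2}{\beta^2-3/4}.$$
So the exchange changes $v\operatorname{tr}C_0^+$ by
$$\frac{3v\omega_*+5v\beta/2-\beta^2}{2\beta(\beta^2-3/4)} .$$
This is negative, because $\beta\ge3v$ and $\omega_*<v/4$.

By the proof of Corollary 1, the exchange also lowers $\operatorname{tr}Z$ from $(b-1)x$ when $\gamma$ is large. For the last claim, use the new design in every environment, relabeled to give equal duplication, and take traces in (3). □

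## 9. Concluding remarks

For the parameters of Theorem 3, and those of Theorem 4 without interaction, the proposal of BM is Schur-optimal among equally duplicated designs under (1), provided the relabeling is orthogonal. Example 3 shows that the placement of the singly replicated treatments cannot be left arbitrary.

The bound (11) needs no integrality of $\lambda$, but its attainment for strictly convex $f$ does. We have therefore not found the exact optimum for the example of BM itself, where $\lambda=4/3$. Our optimal designs also have fairly large blocks, and a sharp bound for $\lambda<1$ would be useful. We do not know whether the size conditions in Theorem 5 are needed. Correlated genotype effects, and variances that differ between environments, are outside the present model.

## Appendix: Proof of Theorem 5

We first strengthen Theorem 1, keeping the notation of its proof.

**Lemma 2.** *Under (1) and condition (b) of Theorem 5, $\sum_i\varepsilon_i^2\le0.405\,a\sum_i\varepsilon_i$.*

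*Proof.* We may assume $\gamma>0$. Here $b\ge5$ and $k\ge3r/2\ge6\lambda$, so (10) gives $\nu\le17/30$. Since $\psi(0)>0$ and
$$\psi(3/5)=1/5+a/20+(a-1/2)^2(12/5-a)\ge1/5,$$
we have $\psi(\nu)\ge\nu/3$.

Let $p_j$ be the norm of the $j$th row of $V$ plus $\nu|\eta_j|$. By the Cauchy–Schwarz inequality and (9),
$$\sum_jp_j^2\le(1+3\nu)(\|V\|^2+\nu\|\eta\|^2/3)\le2.7\chi^{-1}\sum_i\varepsilon_i .$$
By (8), $|\varepsilon_i|\le\chi(2-a)^2p_j$ for a singly replicated treatment in block $j$, and $|\varepsilon_i|\le2\chi(p_j+p_l)$ for a treatment in blocks $j$ and $l$. Therefore
$$\sum_i\varepsilon_i^2\le\chi^2k\max\{(2-a)^4,8\}\sum_jp_j^2 .$$

Also $\beta_1\ge as+a_2r/a$, so $\beta_1^2\ge4a_2rs$ and
$$\chi\le\frac{a(1-a)}{4(2-a)^2rs}.$$
Hence $\chi\max\{(2-a)^4,8\}\le a/(rs)$. The lemma follows because $k/(rs)=1/r+1/s\le3/20$. □

*Proof of Theorem 5.* Put $\delta_i=\rho/\rho_i-1$ and $\Delta=\sum_i\delta_i$. Then
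$$\sum_i\rho_i\delta_i=0,\qquad \rho\Delta=\sum_i\rho_i\delta_i^2\ge ma\sum_i\delta_i^2. \tag{A.1}$$
So $\Delta\ge0$, with equality only for equal duplication.

The matrix $K=\Pi_vR_*^{-1}\Pi_v$ is the Moore–Penrose inverse of $R_*-R_*J_vR_*/(v\rho)$, and $\operatorname{tr}K=(1-1/v)(v+\Delta)/\rho$. Let $F=Y+\sum_eZ_e$. As $C$ is positive definite on contrasts, (3) gives the convergent expansion
$$\operatorname{tr}C^+=\operatorname{tr}K+\sum_{n\ge1}\operatorname{tr}\{K(K^{1/2}FK^{1/2})^n\}.$$

The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(P^nQ^n)\ge\operatorname{tr}\{(PQ)^n\}$ for nnd matrices $P,Q$ and positive integers $n$. Take $P=K^{1/n}$ and put $p=1+1/n$. The $n$th term of the series is then at least $\operatorname{tr}\{(K^{p/2}FK^{p/2})^n\}$. By Lemma 1, this is at least
$$\sum_{(G,q,z)}\frac{qz^n}{\rho^{n+1}}\left[\frac{\operatorname{tr}\{(\rho K)^pG\}}{qz}\right]^n ,$$
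where $(G,q,z)$ runs over $(Y,m-1,y)$ and the $m$ triples $(Z_e,b-1,x)$.

Now use $\alpha^n\ge1+n(\alpha-1)$ for $\alpha\ge0$, and the fact that $(\rho K)^p-p\rho K+(p-1)I_v$ is nnd. Since $\operatorname{tr}(\rho KG)=\sum_i(1+\delta_i)G_{ii}$, the $n$th power of the bracket is at least
$$1+\frac{n(\operatorname{tr}G-qz)+(n+1)\sum_i\delta_iG_{ii}}{qz}.$$
Summing over $n$, and writing $\xi=\rho/(\rho-z)$, we get
$$\rho^2(\operatorname{tr}C^+-A_{\rm bound})\ge(1-1/v)\rho\Delta+\Gamma(Y)+\sum_e\Gamma(Z_e), \tag{A.2}$$
where
$$\Gamma(G)=\xi^2(\operatorname{tr}G-qz)+\xi(1+\xi)\sum_i\delta_iG_{ii}.$$

Consider $Y$ first. By (4),
$$\operatorname{tr}Y\le(m-1)y,\qquad \sum_i(1+\delta_i)Y_{ii}=(m-1)y-\frac{\rho_-\rho_+\Delta}{v\rho}.$$
Here $\xi\le8/7$ by (2), and $\rho_-\rho_+\le2\rho^2$. Therefore
$$\Gamma(Y)\ge-\xi(1+\xi)\frac{\rho_-\rho_+\Delta}{v\rho}\ge-\frac{5\rho\Delta}{v}.$$

Next consider $Z_e$, for which $\xi\le2$. The coefficient of $(Z_e)_{ii}$ in $\Gamma(Z_e)$ is $\xi\{(1+\xi)\rho/\rho_i-1\}$. It is positive because $\rho_i\le2\rho$. So we may substitute the lower bound $\zeta_{n_{ie}}+\varepsilon_{ie}$ from (7).

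Write $\zeta_n=\alpha_0+\alpha_1na_n$ for $n=1,2$. Since $na_n$ increases with $n$ while $\zeta_n/(na_n)$ decreases, $\alpha_0>0$. By (7) and (A.1), the $\zeta$ terms and the constants $-\xi^2(b-1)x$ together contribute $\xi(1+\xi)m\alpha_0\Delta\ge0$ to $\sum_e\Gamma(Z_e)$.

The $\varepsilon$ terms vanish in case (a). In case (b), Lemma 2, completion of squares and (A.1) show that they contribute at least
$$\sum_{e,i}\Big\{\frac{\xi^2\varepsilon_{ie}^2}{0.405a}+\xi(1+\xi)\delta_i\varepsilon_{ie}\Big\}\ge-\frac94(0.405)\,ma\sum_i\delta_i^2\ge-0.92\rho\Delta .$$

The right side of (A.2) is thus at least $(1-6/v)\rho\Delta$ in case (a). In case (b) it is at least $(0.08-6/v)\rho\Delta$, and there $v\ge100$. Both coefficients are positive, so (13) holds. Equality forces $\Delta=0$, and Theorem 2 then completes the proof. □
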